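# CRAMÉR TYPE MODERATE DEVIATIONS AND LARGE DEVIATIONS FOR STUDENTIZED U-STATISTICS WITH KERNELS BOUNDED ON ONE SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be a U-statistic of fixed order, Studentized by the ordinary jackknife, with kernel $h$ and non-constant first projection $g$. We show that if $h$ is bounded on one side, for instance nonnegative, then no restriction on its growth is needed. The ratio $P(T_n\ge x)/(1-\Phi(x))$ tends to one uniformly in $x\in[0,o(n^{1/6})]$ when $E|g|^3$ and $E|h|^{3/2}$ are finite. The relation $\ln P(T_n\ge x_n)\sim -x_n^2/2$ holds for $1\ll x_n\ll\sqrt n$ when $Eg^2$ and $E|h|^{4/3}$ are finite. The exponents $3/2$ and $4/3$ cannot be lowered. Under $E|h|<\infty$ alone, we identify the limit of $n^{-1}\ln P(T_n\ge t\sqrt n)$ for all small $t>0$ outside a countable set. For order two, we also determine all power-type growth conditions on the kernel under which the moderate deviation theorems hold.

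**Mathematics Subject Classification.** 60F10, 60F05.

**Keywords and phrases.** Moderate deviation, large deviation, U-statistic, Studentized, deletion method.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X,X_1,X_2,\dots$ be independent observations with common law $\mu$ on a measurable space $\mathcal X$. Let $h$ be a symmetric measurable function of $m\ge2$ arguments with $E|h|<\infty$, and put $\theta=Eh$. For an $m$-element set $I\subset[n]=\{1,\dots,n\}$, write $h_I=h(X_i,\,i\in I)$. The U-statistic of Hoeffding [5] and its row averages are
$$U_n=\binom nm^{-1}\sum_Ih_I,\qquad q_i=\binom{n-1}{m-1}^{-1}\sum_{I\ni i}h_I.\tag{1.1}$$
Put $g(u)=Eh(u,X_2,\dots,X_m)-\theta$ and $\sigma^2=Eg^2(X)$. Inference on $\theta$ rests on the jackknife Studentization of Arvesen [1],
$$T_n=c_n\frac{\sqrt n\,(U_n-\theta)}{m\,s_n},\qquad s_n^2=\frac1n\sum_{i=1}^n(q_i-U_n)^2,\qquad c_n=\frac{n-m}{\sqrt{n(n-1)}}.\tag{1.2}$$
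If $s_n=0$, we let $T_n$ be $+\infty$, $0$ or $-\infty$ according to the sign of $U_n-\theta$.

The case $m=1$ is Student's statistic. It obeys a large deviation theorem without moment assumptions (Shao [13]) and a Cramér type theorem under three moments (Shao [14]; Jing, Shao and Wang [8]). Lai, Shao and Wang [10] asked whether Studentized U-statistics behave in the same way. For $m=2$ and $0<\sigma<\infty$ they proved that
$$\ln P(T_n\ge x_n)\sim-x_n^2/2\qquad\text{whenever }x_n\to\infty,\ x_n=o(\sqrt n),\tag{1.3}$$
and, if $E|g|^3<\infty$, that
$$P(T_n\ge x)/(1-\Phi(x))\to1\qquad\text{uniformly in }x\in[0,o(n^{1/6})].\tag{1.4}$$
Here $\Phi$ is the standard normal distribution function. Both results assume that the kernel is dominated by its projection:
$$|h(x_1,\dots,x_m)-\theta|\le c_0\big(1+|g(x_1)|+\dots+|g(x_m)|\big).\tag{1.5}$$

Shao and Zhou [15] extended (1.4) to all $m$, with the sharp error term. They asked whether (1.5) can be weakened, and expected that it cannot be dropped. Conditions of the same form underlie the two-sample theory of Chang, Shao and Zhou [3] and the recent high-dimensional theory of Wu, Yang, Zhou and Guo [17]. Leung and Shao [11] point to (1.5) as the limitation of the present theory. For earlier work under much stronger moment assumptions, see [16].

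Condition (1.5) fails when the kernel is singular or when large observations interact. Typical examples are

- energies, $h=|x_1-x_2|^{-s}$ with $0<s<d$, for a bounded density on $\mathbb R^d$;
- the volume of the simplex spanned by $d+1$ points, and its square, which gives the generalized variance, for laws of full support in $\mathbb R^d$, $d\ge2$;
- products $h=x_1\cdots x_m$ of unbounded nonnegative observations.

These kernels are all nonnegative. We prove that this is enough: (1.5) may be replaced by
$$\inf h>-\infty\qquad\text{or}\qquad\sup h<\infty.\tag{1.6}$$
This condition is invariant under $h\mapsto-h$, so our results cover both tails of $T_n$.

**Theorem 1.1.** *Let $m\ge2$ and $0<\sigma<\infty$, and assume (1.6) or (1.5).*

*(i) If $E|h|^{4/3}<\infty$, then (1.3) holds.*

*(ii) If $E|g|^r<\infty$ and $E|h|^{2r/(r+1)}<\infty$ for some $2<r\le3$, then $P(T_n\ge x)/(1-\Phi(x))\to1$ uniformly in $x\in[0,o(n^{1/2-1/r})]$. In particular, (1.4) holds if $E|g|^3$ and $E|h|^{3/2}$ are finite.*

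*(iii) If $E|g|^3$ and $Eh^2$ are finite, there are $c,C>0$, depending on $h$ and $\mu$, such that*
$$\left|\frac{P(T_n\ge x)}{1-\Phi(x)}-1\right|\le C\frac{(1+x)^3}{\sqrt n}\qquad\text{for }0\le x\le cn^{1/6}.$$

Under (1.5) the moment conditions on $h$ are automatic, and we recover results of [10, 15]. The new case is (1.6). The exponent $4/3$ in (i) is the one known for the central limit theorem itself; see [9].

Next we consider $x$ of order $\sqrt n$. Large deviation principles for $U_n$ are proved under exponential moment conditions; see [4]. For $T_n$, under (1.6), the existence of $\theta$ suffices. For a law $\nu$ with $\int|h|\,d\nu^m<\infty$, let $\theta(\nu)$ and $\sigma(\nu)\in[0,\infty]$ be the values of $\theta$ and $\sigma$ under $\nu$. Let $\mathrm{KL}(\nu)$ be the relative entropy of $\nu$ with respect to $\mu$. Define
$$\Lambda(t)=\inf\{\mathrm{KL}(\nu):\theta(\nu)-\theta>tm\,\sigma(\nu)\},$$
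$$\Lambda_0=\lim_{\epsilon\downarrow0}\ \inf\{\mathrm{KL}(\nu):|\theta(\nu)-\theta|+\sigma(\nu)<\epsilon\}.$$
The number $\Lambda_0$ is the cost of bringing the ratio in (1.2) to the form $0/0$.

**Theorem 1.2.** *Assume (1.6), $E|h|<\infty$ and $0<\sigma\le\infty$. Then $\Lambda_0>0$ and $\Lambda(0+)=0$. For every $t>0$ we have $\Lambda(t)>0$ and*
$$-\Lambda(t)\le\liminf_{n\to\infty}\frac1n\ln P(T_n\ge t\sqrt n)\le\limsup_{n\to\infty}\frac1n\ln P(T_n\ge t\sqrt n)\le-\min\{\Lambda(t-),\Lambda_0\}.$$
*Hence the limit exists and equals $-\Lambda(t)$ at every continuity point $t$ of the nondecreasing function $\Lambda$ at which $\Lambda(t)\le\Lambda_0$.*

Parts (ii) and (iii) of Theorem 1.1 come from an inequality for arbitrary kernels. It shows that, given the moment conditions, the normal approximation can fail only through cancellation of large positive and negative kernel values within a row. Put $y=\max(x,1)$ and $\bar q_i=\binom{n-1}{m-1}^{-1}\sum_{I\ni i}|h_I-\theta|$. For $K\ge1$, the event of no such cancellation is
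$$\mathcal E_K=\Big\{\bar q_i\le K|q_i-\theta|+\frac Ky\Big(\sigma\sqrt n+\Big[\sum_j(q_j-\theta)^2\Big]^{1/2}\Big)\ \text{ for all }i\Big\}.$$
For $4/3\le p\le2$, let $p'=p/(p-1)$, $\zeta=\min\{1,y|g|/(\sigma\sqrt n)\}$ and
$$\Delta=\frac{y^2}{\sigma^2}E(g^2\zeta)+\frac{y\,\|h-\theta\|_p}{\sigma\,n^{3/2-2/p}}\Big(1+(nE\zeta^{p'})^{1/p'}\Big)^2.$$

**Theorem 1.3.** *There are $c,C>0$, depending only on $m$ and $K$, with the following property. For every kernel with $0<\sigma<\infty$, every $p\in[4/3,2]$ and every $x\ge0$ with $\Delta\le c$,*
$$P(T_n\ge x)\ge(1-\Phi(x))(1-C\Delta),\qquad P(T_n\ge x,\ \mathcal E_K)\le(1-\Phi(x))(1+C\Delta).$$

The last theorem shows that the hypotheses of Theorem 1.1 are sharp. Its first part answers the question of Shao and Zhou for conditions of power type: (1.5) and (1.6) are the only ones that work.

**Theorem 1.4.** *Let $m=2$.*

*(i) Fix $a_-,a_+\in[0,\infty)$. Consider the pairs $(h,\mu)$ with $\sigma>0$, with all moments of $h$ finite, and with*
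$$-C\big(1+|g(x_1)|+|g(x_2)|\big)^{a_-}\le h(x_1,x_2)\le C\big(1+|g(x_1)|+|g(x_2)|\big)^{a_+}$$
*for some $C$. If $\min(a_-,a_+)=0$ or $\max(a_-,a_+)\le1$, then (1.3) and (1.4) hold for all these pairs. In every other case, one of these pairs has $P(T_n\ge n)\ge\exp(-3\ln^2n)$ for infinitely many $n$, so that (1.3) and (1.4) fail at $x=3\ln n$.*

*(ii) Let $2\le r\le3$ and $1\le p<2r/(r+1)$. There is a pair $(h,\mu)$ with $h\le0$, $|g|=1$ and $E|h|^p<\infty$ for which the conclusion of Theorem 1.1(i) (if $r=2$) or of Theorem 1.1(ii) (if $r>2$) is false.*

Under (1.5), the nonlinear part of $T_n$ is negligible outside an exponentially small event [10]. Under (1.6) it may dominate with polynomially small probability. We show instead that it becomes negligible once a few observations are deleted. On $\mathcal E_K$, the contribution of those observations to the numerator is paid for by their own terms in the jackknife.

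Several ingredients are borrowed. Deleting a few variables to control an upper tail is the method of Rödl and Ruciński, as developed by Janson and Ruciński [7]. We select the deleted set by sequential conditioning, in the manner of Marton [12]. The change of measure is that of [8, 15]. Splitting a remainder into $m+1$ pieces, each independent of one block of observations, is a device used in [18].

The theorems are proved in Section 2. The estimate of the nonlinear part, Proposition 2.1, is proved in Section 3.

## 2. PROOFS OF THEOREMS

Until the proof of Theorem 1.2 we take $\theta=0$ and $\sigma=1$. We write $|\cdot|$ for the Euclidean norm and for cardinality. We put $g_i=g(X_i)$, and similarly for other functions of one observation.

Let $F=nU_n/m$. As in [10], the identity $ns_n^2=|q|^2-m^2F^2/n$ gives, for $x\ge0$,
$$\{F>z|q|\}\subset\{T_n\ge x\}\subset\{F\ge z|q|\},\qquad z=x\,(c_n^2+m^2x^2/n)^{-1/2}.\tag{2.1}$$
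We therefore compare $F$ with $x|q|$. Put
$$\kappa=\frac xy,\quad\lambda=\frac y{\sqrt n},\quad\ell=y^2E(g^2\zeta),\quad\beta=\lambda n^{2/p-1}\|h\|_p,\quad\omega=1+n^{1/p'}\|\zeta\|_{p'},$$
so that $\Delta=\ell+\beta\omega^2$. Since $Eg^21\{|g|\ge1/2\}\ge3/4$, we have $\ell\ge\frac34y^2\min(1,\lambda/2)$. In all cases below either $\ell$ is small or $\lambda\to0$. We may thus assume that $n\ge2m+2$, $\lambda\le1$ and $n\lambda^3\le3\ell$.

Let $\mathcal X_0=\{\lambda|g|\le1/(2m)\}$ and $R_0=\{i:X_i\notin\mathcal X_0\}$, and define
$$\xi=\lambda g1_{\mathcal X_0},\qquad\eta=\xi-\kappa\xi^2/2,\qquad V^2=\sum_i\xi_i^2,\qquad W=\sum_i\eta_i-\kappa y^2/2.$$
By the definition of $\ell$,
$$\mu(\mathcal X_0^c)+|E\xi|+|E\xi^2-\lambda^2|+E|\xi|^3\le C\ell/n.\tag{2.2}$$

We need a version of Hoeffding's expansion that allows deletion. A *form of order $j$* is a family $f=(f_J)$ of functions of $(x_i)_{i\in J}$, indexed by the $j$-element sets $J\subset[n]$. Its norm and its value after deletion of $R\subset[n]$ are
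$$\|f\|_p=\Big(\sum_J\|f_J\|_{L^p(\mu^j)}^p\Big)^{1/p},\qquad f[R]=\sum_J\int f_J\,d\bigotimes_{i\in J}\big(1\{i\notin R\}\delta_{X_i}-\mu\big).$$

Split $[n]$ into blocks $\mathcal B_1,\dots,\mathcal B_{m+1}$ whose sizes differ by at most one. Every $m$-element set misses some block. Let $\mathcal I_b$ consist of those sets for which $\mathcal B_b$ is the first block missed. Put
$$N=\binom{n-1}{m-1},\qquad\pi_{bJ}=N^{-1}\#\{I\in\mathcal I_b:I\supset J\}.$$
Then $\pi_{bJ}\le Cn^{1-|J|}$, and $\pi_{bJ}=0$ if $J$ meets $\mathcal B_b$. Also $\sum_b\pi_{bi}=1$ and $\sum_i\pi_{bi}=m\pi_{b\emptyset}$.

Let $\tilde h=h\cdot(\xi(x_1)+\dots+\xi(x_m))$. Write $h^{(j)}$ and $\tilde h^{(j)}$ for the means of $h$ and $\tilde h$ given $j$ arguments. Then
$$\tilde h^{(0)}=mE(\xi g),\qquad\tilde h^{(1)}=\xi g+\psi,\qquad\psi(u)=(m-1)E[h(u,X_2,\dots,X_m)\xi(X_2)].$$
Write each measure $1\{i\notin R\}\delta_{X_i}$ as $\mu$ plus its difference from $\mu$, and multiply out. For $R\supset R_0\setminus\mathcal B_b$ this gives
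$$\frac\lambda N\sum_{I\in\mathcal I_b,\ I\cap R=\emptyset}h_I=\sum_{i\notin R}\pi_{bi}\xi_i+\sum_{j=2}^m(\lambda\pi_{bJ}h^{(j)})[R],\tag{2.3}$$
$$\frac\lambda N\sum_{I\in\mathcal I_b,\ I\cap R=\emptyset}\tilde h_I=\sum_{i\notin R}\pi_{bi}\xi_i^2+(\lambda\pi_{bi}\psi)[R]+\sum_{j=2}^m(\lambda\pi_{bJ}\tilde h^{(j)})[R].\tag{2.4}$$
Let $\Gamma_b(R)$ be the sum of the absolute values of the $2m-1$ forms in (2.3) and (2.4). Let $v_b$ be the vector with coordinates
$$v_{bi}=\frac\lambda N\sum_{I\in\mathcal I_b,\ I\ni i}(h_I-g_i),$$
so that $\sum_bv_{bi}=\lambda(q_i-g_i)$. Neither $\Gamma_b(R)$ nor $v_b$ depends on the observations in $\mathcal B_b$, and $\Gamma_b(R)=\Gamma_b(R\setminus\mathcal B_b)$.

**Proposition 2.1.** *Let $4/3\le p\le2$. Keep the definitions above, but let the observations be i.i.d. with a $\mu$-density $\varphi\le2$ such that $|\varphi-1|\le C_0(\zeta+\int\zeta\,d\mu)$. The constants below depend only on $m$, $C_0$ and, where indicated, $\epsilon$.*

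*(a) $\|\Gamma_b(R_0)\|_p\le C\beta\omega^2$ and $E|v_b|\le C\beta\omega$.*

*(b) Let $\epsilon>0$ and $t\ge1$. With probability at least $1-e^{-t}$ there is $R\supset R_0$ such that*
$$|R\setminus R_0|\le\epsilon t\qquad\text{and}\qquad\Gamma_b(R)\le C_\epsilon\beta(\omega+t^{1/p'})^2.$$

*(c) If $h$ is a sum of two symmetric kernels, each with its own exponent $p$, then (b) and the bound on $E\Gamma_b(R_0)$ from (a) hold with the sum of the two corresponding right sides.*

*(d) For any symmetric kernel and any common law of the observations, $E\big(\sum_i(q_i-E[q_i|X_i])^2\big)^{1/2}\le Cn^{2/p-1}\|h\|_p$, with the norm taken under that law.*

We now put the deleted observations back. Let $\chi(u)=\min(u^2,|u|)$, and define
$$H_b=\min\{|R|+\Gamma_b(R):R_0\setminus\mathcal B_b\subset R\subset[n]\setminus\mathcal B_b\},\qquad Y_b=\sum_i\pi_{bi}(\xi_i^2-\lambda^2),$$
$$D_b=44K^2(m+1)^2\big(H_b+\chi(Y_b)\big),\qquad D=\max_bD_b.$$
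The variable $D_b$ does not depend on the observations in $\mathcal B_b$.

**Lemma 2.2.** *On the event $\{F\ge x|q|\}\cap\mathcal E_K\cap\{D<y^2\}$ we have $W\ge-D$.*

*Proof.* Let $H=\sum_bH_b$. Since $y\ge1$ and $V^2-y^2=\sum_bY_b$,
$$(V-y)^2\le\chi(V^2-y^2)\le(m+1)^2\max_b\chi(Y_b).$$
Hence
$$22K^2H+4(V-y)^2\le D<y^2,\tag{2.5}$$
and in particular $y/2\le V\le3y/2$.

Let $R_b$ attain the minimum in $H_b$. Put $R=\bigcup_bR_b$ and $k=|R|\le H$, and set
$$s=\kappa\,(y-11K^2k/y)/V\in[0,2].$$
Then $|s\xi_i|\le1/m$, so $|h_I-s\tilde h_I|\le2|h_I|$. Consider
$$Z=\frac\lambda N\sum_b\ \sum_{I\in\mathcal I_b,\ I\cap R_b=\emptyset}(h_I-s\tilde h_I).$$
Every set $I$ omitted from this sum meets $R$. By the definition of $\mathcal E_K$ and the Cauchy–Schwarz inequality,
$$Z\ge\lambda\Big(F-s\sum_i\xi_iq_i-2\sum_{i\in R}\bar q_i\Big)\ge\lambda|q|\Big(x-\frac{2Kk}y-\sqrt{s^2V^2+9K^2k}\Big)-2Kk.$$
The last bracket vanishes if $k=0$. If $k\ge1$, then (2.5) forces $y>1$, so $x=y$. In that case $y-2Kk/y$ and $sV$ are both at least $y/2$, and the first exceeds the second by at least $9K^2k/y$. Their squares therefore differ by at least $9K^2k$, and the bracket is nonnegative. Thus $Z\ge-2Kk$.

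On the other hand, (2.3) and (2.4) give
$$Z\le\sum_i\xi_i-sV^2+k+2\sum_b\Gamma_b(R_b),$$
and $sV^2\ge xV-17K^2k$. Therefore $\sum_i\xi_i-xV\ge-20K^2H$. Since $W=\sum_i\xi_i-xV-\kappa(V-y)^2/2$, the lemma follows from (2.5). $\square$

**Lemma 2.3.** *Under (1.6) or (1.5) there are $K,C,c>0$ such that $P(\mathcal E_K^c)\le Cne^{-cn}$ for $y\le\sqrt n$.*

*Proof.* If $h\ge-B$ or $h\le B$, then $\bar q_i\le|q_i|+2B$, and $\mathcal E_K$ is certain for $K=\max(1,2B)$.

Assume (1.5), and let $\bar g=n^{-1}\sum_j|g_j|$. Given $X_i$, clip $h(X_i,x_2,\dots,x_m)$ at $\pm c_0(1+|g_i|)$. This changes it by at most $c_0\sum_{l\ge2}|g(x_l)|$. By Hoeffding's inequality for bounded U-statistics [6], the clipped row average is within $(1+|g_i|)/2$ of its conditional mean, except with probability $2e^{-cn}$. So, outside an event of probability $2ne^{-cn}$,
$$|g_i|\le2|q_i|+C_1(1+\bar g)\qquad\text{for all }i.$$

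Choose $L$ with $P(|g|>L)<1/(4C_1)$. Except with probability $e^{-cn}$, at most $n/(2C_1)$ indices have $|g_i|>L$. Summing the last display over these indices gives $\bar g\le L+2|q|/\sqrt n+(1+\bar g)/2$. Hence
$$\bar q_i\le C(1+|g_i|+\bar g)\le K(|q_i|+1+|q|/\sqrt n).\qquad\square$$

**Proof of Theorem 1.3.** In (2.1) we have $z=x+O(y^3/n)$. Passing from $x$ to $z$ changes $1-\Phi$ by a factor $1+O(\ell)$, $\Delta$ by a bounded factor, and $K$ by a factor at most two. It therefore suffices to prove the upper bound for $\{F\ge x|q|\}\cap\mathcal E_K$ and the lower bound for $\{F>x|q|\}$.

*The main term.* Let $M=Ee^{\kappa\eta}$. Under $Q$, let the observations be i.i.d. with density $\varphi=e^{\kappa\eta}/M$. Since $|\xi|\le\min(\zeta,1/4)$, Proposition 2.1 applies under both $P$ and $Q$. For any event $A$,
$$P(A)=M^ne^{-x^2/2}E_Q[e^{-\kappa W};A].\tag{2.6}$$
From $e^{\kappa\eta}=1+\kappa\xi+O(|\xi|^3)$, (2.2) and $n\lambda^3\le3\ell$ we obtain
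$$M^n=e^{O(\ell)},\quad E_QW=O(\ell),\quad\mathrm{Var}_QW=y^2+O(\ell),\quad nE_Q|\eta|^3=O(\ell).\tag{2.7}$$
By the Berry–Esseen theorem, the $Q$-law of $W$ is within Kolmogorov distance $C\ell/y$ of $N(0,y^2)$. The function $e^{-\kappa w}1\{w\ge0\}$ has total variation at most two, and its $N(0,y^2)$-integral is $e^{x^2/2}(1-\Phi(x))$. Since $e^{-x^2/2}/y\le C(1-\Phi(x))$, it follows that
$$P(W\ge0)=(1-\Phi(x))(1+O(\ell)).\tag{2.8}$$
The Berry–Esseen theorem applied to $\sum_{i\in\mathcal B_b}\eta_i$ also gives, for $u\in\mathbb R$ and $w\ge0$,
$$Q\big(u\le W\le u+w\mid X_i,\ i\notin\mathcal B_b\big)\le C(w+\ell)/y.\tag{2.9}$$

*The upper bound.* We claim that, under both $P$ and $Q$,
$$Ee^{2D_b}\le1+C\Delta.\tag{2.10}$$
Write $H_b=|R_0\setminus\mathcal B_b|+H_b'$. For nonnegative $a_1,a_2,a_3$ we have $e^{a_1+a_2+a_3}-1\le\sum_l(e^{3a_l}-1)$. So it suffices to show, for each fixed $u\ge1$ and for $\Delta$ small enough, that $Ee^{uG}\le1+C_u\Delta$ when $G$ is $|R_0|$, $\chi(Y_b)$ or $H_b'$.

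The variable $|R_0|$ is binomial with mean $O(\ell)$. The summands of $Y_b$ are bounded by one, with mean and second moment $O(\ell/n)$. Hence
$$Ee^{u|R_0|}\le e^{C_u\ell},\qquad Ee^{\pm uY_b}\le e^{C_u\ell}.\tag{2.11}$$
Since $e^{u\chi(w)}-1\le C_u(\cosh uw-1)$, this settles the first two cases.

For the third, $0\le H_b'\le\Gamma_b(R_0)$, so $\|H_b'\|_p\le C\Delta$ by Proposition 2.1(a). By part (b), $H_b'$ exceeds $(\epsilon+4C_\epsilon\Delta)t$ with probability at most $e^{-t}$, for every $t\ge1$. Take $\epsilon=1/(16u)$ and $\Delta\le\epsilon/(4C_\epsilon)$. Then $Ee^{4uH_b'}\le C$. As $p'\le4$, Hölder's inequality gives
$$Ee^{uH_b'}-1\le u\,\|H_b'\|_p\,\|e^{uH_b'}\|_{p'}\le C_u\Delta.$$
This proves (2.10).

By Lemma 2.2,
$$P(F\ge x|q|,\ \mathcal E_K)\le P(W\ge0)+\sum_bP(-D_b\le W<0)+\sum_bP(D_b\ge y^2).$$
By (2.6), (2.9) and (2.10),
$$P(-D_b\le W<0)\le\frac{Ce^{-x^2/2}}yE_Q[e^{D_b}(D_b+\ell)]\le C\Delta(1-\Phi(x)).$$
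By (2.10) under $P$,
$$P(D_b\ge y^2)\le\frac{Ee^{D_b}-1}{e^{y^2}-1}\le C\Delta(1-\Phi(x)).$$
With (2.8), this proves the upper bound.

*The lower bound.* Let
$$D_b'=2(m+1)\big(|R_0\setminus\mathcal B_b|+\Gamma_b(R_0)+|v_b|\big),\qquad D'=\max_bD_b'.$$
The variable $D_b'$ does not depend on the observations in $\mathcal B_b$. By Proposition 2.1(a), $E_QD_b'\le C\Delta$.

Suppose that $D'<1$. Then $R_0=\emptyset$ and $\lambda q=(\xi_i)_i+v$, where $v=\sum_bv_b$ satisfies $|v|\le1$. Hence
$$x\lambda|q|\le\frac\kappa2(y^2+\lambda^2|q|^2)=\frac\kappa2(y^2-V^2+|v|^2)+\kappa\lambda\sum_i\xi_iq_i.$$
Summing (2.3) and (2.4) over $b$, with $R=\emptyset$, now gives
$$\lambda(F-x|q|)\ge W-\sum_b\Gamma_b(\emptyset)-|v|^2/2\ge W-D'.$$
Consequently
$$\{W\ge0\}\setminus\{F>x|q|\}\subset\bigcup_b\big(\{0\le W\le D_b'\}\cup\{W\ge0,\ D_b'\ge1\}\big).$$

The conditional $Q$-mean of $e^{-\kappa W}1\{W\ge0\}$, given the observations outside $\mathcal B_b$, is at most $C/y$. This is trivial if $y=1$, and otherwise follows by summing (2.9) over unit intervals. By (2.6) and (2.9), each event on the right therefore has $P$-probability at most
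$$Cy^{-1}e^{-x^2/2}(E_QD_b'+\ell)\le C\Delta(1-\Phi(x)).$$
The lower bound follows from (2.8). $\square$

**Proof of Theorem 1.1.** By Lemma 2.3, $P(\mathcal E_K^c)$ is negligible in all three parts.

For (ii), take $p=2r/(r+1)$ and put $\delta=yn^{1/r-1/2}$. Then $\beta=\delta\|h\|_p$. Since $p'\ge r$, both $\ell$ and $nE\zeta^{p'}$ are at most $\delta^rE|g|^r$. So $\Delta\to0$ when $\delta\to0$.

For (iii), take $p=2$. Then $\ell\le y^3E|g|^3/\sqrt n$, $\beta=y\|h\|_2/\sqrt n$ and $\omega\le2y$. Both parts now follow from Theorem 1.3.

It remains to prove (i). In (2.1) we have $z\sim x$, so we again compare $F$ with $x|q|$. Now $x=y\to\infty$, $\lambda\to0$ and $\ell=o(x^2)$. Split $h=h'+h''$, where $h'=h1\{|h|\le L\}$, and use $p=2$ for $h'$ and $p=4/3$ for $h''$. Since $nE\zeta^{p'}\le x^2$, the two quantities $\beta(\omega+x^{2/p'})^2$ add up to at most
$$9x^2\big(\lambda L+\|h''\|_{4/3}\big).\tag{2.12}$$
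This is $o(x^2)$ for $L=\lambda^{-1/2}$.

Fix $\epsilon\in(0,1/2)$. The bounds (2.11) and $M^n=e^{O(\ell)}$ do not require $\ell$ to be small. Using (2.11) with a large fixed $u$, and Proposition 2.1(b), (c) with $t=x^2$, we get $P(D>\epsilon x^2)=O(e^{-x^2})$. Lemma 2.2 and (2.6) yield
$$P(F\ge x|q|,\ \mathcal E_K)\le O(e^{-x^2})+P(W\ge-\epsilon x^2)\le\exp\{-x^2/2+\epsilon x^2+o(x^2)\}.$$

For the lower bound, let $\nu$ have density $\varphi=1_{\mathcal X_0}e^{(1+\epsilon)\xi}/M'$. By (2.2), $n\ln M'=(1+\epsilon)^2x^2/2+o(x^2)$. Sample from $\nu$. Then $R_0=\emptyset$, and Chebyshev's inequality gives $\sum_i\xi_i/x^2\to1+\epsilon$ and $V/x\to1$ in probability. By (2.3), (2.12) and Proposition 2.1(a), (c), also $\lambda F/x^2\to1+\epsilon$.

Let $\gamma(u)=\int h(u,\cdot)\,d\nu^{m-1}$. Proposition 2.1(d), applied to $h'$ and $h''$, shows that $\sum_i(q_i-\gamma_i)^2=o(n)$ in probability. Under (1.6) or (1.5),
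$$|\gamma(u)|\le2^{m-1}E|h(u,X_2,\dots,X_m)|\le C(1+|g(u)|),$$
where the expectation is under $\mu$. Since $\varphi\to1$ pointwise, dominated convergence gives $\gamma\to g$ in $L^2(\mu)$. Thus $\sum_i(q_i-g_i)^2=o(n)$ and $\lambda|q|/x\to1$ in probability.

So, with $\nu^n$-probability tending to one, $F>x|q|$ and the log-likelihood ratio is $(1+\epsilon)^2x^2/2+o(x^2)$. Hence
$$P(F>x|q|)\ge\exp\{-(1+\epsilon)^2x^2/2-o(x^2)\}.$$
Letting $\epsilon\to0$ proves (i). $\square$

*Remark.* In (ii) and (iii), condition (1.6) can be relaxed to $Ee^{uh}<\infty$ for one $u\ne0$. Indeed, $\bar q_i-|q_i|$ is at most $2\max_Ih_I^+$ and at most $2\max_Ih_I^-$. So $P(\mathcal E_1^c)\le Cn^m\exp(-|u|\sqrt n/(2y))$, which is negligible for $y\le cn^{1/6}$ with $c$ small.

**Proof of Theorem 1.2.** We drop the normalization $\theta=0$, $\sigma=1$. After a shift and possibly a change of sign, we may assume $h\ge0$, provided we treat $\pm T_n$ for either fixed sign. The constraint defining $\Lambda(t)$ then reads $\pm(\theta(\nu)-\theta)>tm\sigma(\nu)$. Put
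$$\gamma_\nu(u)=\int h(u,\cdot)\,d\nu^{m-1},\quad\rho(\nu)^2=\int\gamma_\nu^2\,d\nu=\theta(\nu)^2+\sigma(\nu)^2,\quad\rho_n^2=\frac{|q|^2}n=U_n^2+s_n^2.$$

*The rate function.* Suppose $\mathrm{KL}(\nu_k)\to0$. The densities $\varphi_k$ tend to one in $L^1(\mu)$, and almost everywhere along a subsequence. Along it, Fatou's lemma gives $\liminf\rho(\nu_k)^2\ge\theta^2+\sigma^2>\theta^2$. Hence $\Lambda_0>0$.

Next, the integral of $h$ against $\nu_k^m$ over $\{\varphi_k\le2\}^m$ tends to $\theta$. The remaining integral is at most $m\rho(\nu_k)\nu_k(\varphi_k>2)^{1/2}$. So $\theta(\nu_k)-\theta=o(1+\rho(\nu_k))$. If the $\nu_k$ satisfied the constraint for some $t>0$, this would force $\theta(\nu_k)\to\theta$ and $\sigma(\nu_k)\to0$, contrary to $\Lambda_0>0$. Hence $\Lambda(t)>0$.

Finally, the density $1\pm u(\operatorname{sign}g-E\operatorname{sign}g)$ changes $\theta$ by $\pm umE|g|+O(u^2)$. Conditioning this law on $\{g\le L\}$, with $L$ large, makes $\sigma(\nu)$ finite. Letting $u\downarrow0$ gives $\Lambda(0+)=0$.

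*The lower bound.* Let $\nu$ satisfy the constraint and have finite entropy and density $\varphi$. Sample from $\nu$, and let $q_i^{(n')}$ denote the row averages at sample size $n'$. By the $L^1$ law of large numbers for U-statistics, $E|q_1^{(n')}-\gamma_\nu(X_1)|\to0$. Choose positive $\epsilon_n\to0$ such that this mean is at most $\epsilon_n^3$ for all $n'\ge n$, and take $n'=n+\lceil\epsilon_nn\rceil$.

By Markov's inequality, with probability tending to one there are $n$ indices with $q_i^{(n')}\le\gamma_\nu(X_i)+\epsilon_n$. Since $h\ge0$, the row averages in the subsample on these indices are at most $(1+o(1))q_i^{(n')}$. By uniform integrability, removing any $o(n)$ observations changes the U-statistic and the average of $\ln\varphi$ by $o(1)$ in probability.

Thus, for fixed $\epsilon>0$ and with probability tending to one, some subsample of size $n$ lies in
$$A_n=\Big\{|U_n-\theta(\nu)|\le\epsilon,\ \ \rho_n\le\rho(\nu)+\epsilon,\ \ \sum_i\ln\varphi(X_i)\le n(\mathrm{KL}(\nu)+\epsilon)\Big\}.$$
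The union bound gives $\nu^n(A_n)\ge\frac12\binom{n'}n^{-1}=e^{-o(n)}$. Therefore $P(A_n)\ge\exp\{-n(\mathrm{KL}(\nu)+\epsilon)-o(n)\}$. For small $\epsilon$ and large $n$, $A_n\subset\{\pm T_n\ge t\sqrt n\}$. This proves the lower bound.

*The upper bound.* Suppose that $P(\pm T_n\ge t\sqrt n)\ge e^{-\alpha n}$ for infinitely many $n$, where $\alpha>0$. We must show that $\min\{\Lambda(t-),\Lambda_0\}\le\alpha$.

Fix a small $\epsilon>0$, and put $\ln L=1+(\alpha+1)/\epsilon$ and $\ln B=m(\alpha+1)/\epsilon$. Let $\mathcal X_1=\{\gamma_\mu\le L_1\}$, with $L_1$ large. Choose a finite partition of $\mathcal X$ in which $\mathcal X_1$ is a union of cells, so fine that the average $h^\circ$ of $h$ over products of cells satisfies $E|h-h^\circ|\le\epsilon'$. Here $\epsilon'>0$ is small in terms of $\epsilon,L,B,L_1$. Let $\hat\varphi$ be the histogram density of the sample with respect to $\mu$. Each of the following holds with probability $1-o(e^{-\alpha n})$.

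1. At most $\epsilon n$ observations lie outside $\mathcal X_1$. This is a binomial estimate, valid for $L_1$ large.
2. $\int\hat\varphi\ln\hat\varphi\,d\mu\le\alpha+\epsilon$, by Sanov's theorem on a finite set. Then at most $\epsilon n$ observations have $\hat\varphi>L$, because $u\ln u-u+1$ is nonnegative and is at least $u(\ln L-1)$ for $u>L$.
3. Some $R$ with $|R|\le\epsilon n$ has $\sum_{I\cap R=\emptyset}|h_I-h_I^\circ|\le B\epsilon'\binom nm$.

The third claim is the argument of [7]. Let $k=\lceil\epsilon n/m\rceil$, and sum $\prod_{l\le k}|h_{I_l}-h^\circ_{I_l}|$ over sequences of disjoint sets $I_1,\dots,I_k$. If the claim fails, this sum exceeds $(B\epsilon'\binom nm)^k$. Its mean is at most $(\epsilon'\binom nm)^k$, so the failure probability is at most $B^{-k}\le e^{-(\alpha+1)n}$.

For arbitrarily large $n$ there is thus a sample with $\pm T_n\ge t\sqrt n$ and all three properties. Remove the observations singled out in them. This leaves a set $S$ of at least $(1-3\epsilon)n$ indices. Let $\nu$ have the histogram density of this subsample, which is at most $2L$. We can write $\hat\varphi\mu=(1-a)\nu+a\nu'$, with $\nu'$ a law and $a\le3\epsilon$. Hence
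$$\alpha+\epsilon\ge(1-a)\mathrm{KL}(\nu)+(1-a)\ln(1-a)+a\ln a,$$
so $\mathrm{KL}(\nu)\le\alpha+o(1)$ as $\epsilon\to0$.

Let $\gamma^\circ(u)=\int h^\circ(u,\cdot)\,d\nu^{m-1}$, which is the cell average of $\gamma_\nu$. Both functions are at most $L_2=(2L)^{m-1}L_1$, $\nu$-almost surely. Write $q_i^S,U_S,\rho_S$ for the statistics of the subsample. The row averages of $h^\circ$ in the subsample equal $\gamma^\circ(X_i)+O(1/n)$. Therefore
$$\frac1{|S|}\sum_{i\in S}|q_i^S-\gamma^\circ(X_i)|\le CB\epsilon'+O(1/n),\qquad\int|\gamma^\circ-\gamma_\nu|\,d\nu\le(2L)^m\epsilon'.$$
The empirical law of $\gamma^\circ(X_i)$, $i\in S$, is the law of $\gamma^\circ$ under $\nu$. Also $u^2\ge w^2-2L_2|u-w|$ for $0\le w\le L_2$. For small $\epsilon'$ and large $n$ we conclude that
$$|U_S-\theta(\nu)|\le\epsilon,\qquad\rho_S^2\ge\rho(\nu)^2-\epsilon.$$

We now restore the removed observations. Since $h\ge0$,
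$$\rho_n\ge(1-C\epsilon)\rho_S,\qquad0\le U_n-\binom{|S|}m\binom nm^{-1}U_S\le\frac mn\sum_{i\notin S}q_i\le m\sqrt{3\epsilon}\,\rho_n.$$
It follows that
$$|U_n-\theta(\nu)|\le C\sqrt\epsilon\,(1+\rho_n),\qquad\sigma(\nu)\le s_n+C\epsilon^{1/4}(1+\rho_n).$$
Put $d=\pm(U_n-\theta)$. Then $d\ge tms_n$, so $\rho_n\le s_n+U_n\le C(1+d)$, with $C$ independent of $\epsilon$. Thus, as $\epsilon\to0$,
$$\pm(\theta(\nu)-\theta)=d+o(1+d),\qquad tm\,\sigma(\nu)\le d+o(1+d).$$
If $d\to0$ along a sequence of values of $\epsilon$, then $\Lambda_0\le\alpha$. Otherwise $d$ stays away from zero, and $\Lambda(t')\le\alpha$ for every $t'<t$. $\square$

**Proof of Theorem 1.4.** (i) The positive cases follow from Theorem 1.1. Otherwise, choose $A\ge3$ with $A\min(a_-,a_+)\ge3$ and $A\max(a_-,a_+)\ge A+2$. Take integers $n_j$ with $n_1$ large and $n_{j-1}^{A+2}\le\ln n_j$.

Let $\mathcal X$ consist of one point of level $0$ and two points $z_j,w_j$ of each level $j\ge1$. Put $\mu(z_j)=\exp(-\ln^2n_j)$ and $\mu(w_j)=n_j^{-2}$, with the remaining mass at level $0$. Define a symmetric kernel by
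$$h(z_j,u)=n_j^2\ \text{ for }u\text{ of level less than }j,$$
$$h(z_j,z_j)=-(n_j-4)n_j^2,\qquad h(z_j,w_j)=\pm n_j^{A+2},$$
with all other values zero. The sign is that of the larger exponent $a_\pm$. All moments of $h$ are finite and $|g(z_j)|\sim n_j^A$. So $\sigma>0$, and the required bounds on $h$ hold.

Let $n=n_j$ with $j$ large. With probability at least $\exp(-3\ln^2n)$, we have $X_1=X_2=z_j$ and all other observations have level less than $j$. On this event $q_i=2n^2/(n-1)+O(\ln n)$ for every $i$. Hence $U_n\sim2n$ and $s_n=O(\ln n)$, so $T_n\ge n$.

(ii) We construct $h\ge0$ for which the lower tail fails; then $-h$ is the required kernel. Choose $\alpha\in(p,2r/(r+1))$ near the right endpoint, and put $d=2/\alpha-3/2$. Then $0<d<1/6$ if $r=2$, and $1/r-1/2<d<0$ if $r>2$.

Take integers $n_j\ge2$ with $\sum_{l<j}n_l^2\le\ln n_j$. Let $X=(Z_0,Z_1,\dots)$ have independent coordinates, with $Z_0$ uniform on $\{-1,1\}$ and $Z_j$ uniform on $[n_j^2]$. Define
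$$h(X,X')=2+Z_0+Z_0'+\sum_{j\ge1}n_j^{2/\alpha}1\{Z_j=Z_j'\},$$
with $h=0$ on the null set where the series diverges. Then $g=Z_0$ and $\|h\|_p\le4+\sum_jn_j^{2/\alpha-2/p}<\infty$.

Let $n=n_j$ with $j$ large. With probability at least $1/3$, the sample has no ties in any coordinate $l\ge j$. These coordinates then contribute a constant, at most $-n^{2/\alpha-2}$, to each $h_I-\theta$. The coordinates $1\le l<j$ contribute a degenerate kernel bounded by $\ln n$. Its contributions to $n(U_n-\theta)/2$ and to the vector $q$ have mean square $O(\ln^2n)$.

So there is an event of probability at least $1/4$, independent of $S_n=\sum_ig_i$, on which
$$n(U_n-\theta)/2\le S_n-n^{d+1/2}/3,\qquad\sqrt n\,s_n\le\sqrt n+\ln^2n.$$
Since $d>-1/6$, it follows that
$$P(T_n\le-x)\ge\tfrac14P\big(S_n/\sqrt n\le-x+n^d/4\big)\qquad\text{for }1\le x\le n^{1/6}.$$
If $r=2$, take $x=n^d/4$; the right side is at least $1/8$. If $r>2$, take $x=n^a$ with $-d<a<1/2-1/r$. By Cramér's theorem for $S_n$, the right side is asymptotic to $\frac14(1-\Phi(x-n^d/4))$. Its ratio to $1-\Phi(x)$ tends to infinity, because $xn^d\to\infty$. $\square$

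## 3. PROOF OF PROPOSITION 2.1

Throughout this section $4/3\le p\le2$ and $\mathcal F_i=\sigma(X_1,\dots,X_i)$. The first lemma does not assume independence. We shall apply it to a sample conditioned on a rare event.

**Lemma 3.1.** *Let the law of $(X_1,\dots,X_n)$ be absolutely continuous with respect to $\mu^n$. Let $R$ be a random set with $\{i\in R\}\in\mathcal F_i$. Suppose that the measure $P(X_i\in\cdot\,,\ i\notin R\mid\mathcal F_{i-1})$ has a $\mu$-density $r_i\le L$, where $L\ge1$. Then, for every form $f$ of order $j$ and every $\tau\ge0$,*
$$\Big\|f[R]\,1\Big\{\sum_i\|r_i-1\|_{L^{p'}(\mu)}^{p'}\le\tau^{p'}\Big\}\Big\|_p\le(\tau+4L)^j\|f\|_p.$$

*Proof.* Let $e_i$ be the indicator that $\sum_{l\le i}\|r_l-1\|_{p'}^{p'}\le\tau^{p'}$. It is $\mathcal F_{i-1}$-measurable. Put
$$\mu_i=e_i\big(1\{i\notin R\}\delta_{X_i}-\mu\big),\qquad G=\sum_J\int f_J\,d\bigotimes_{i\in J}\mu_i.$$
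Then $G=f[R]$ on the event in the statement. We prove $\|G\|_p\le(\tau+4L)^j\|f\|_p$ by induction on $j$, the case $j=0$ being trivial.

Group the sets $J$ by their largest element. This gives $G=\sum_i\int\phi_i\,d\mu_i$, where $\phi_i(u)$ is $\mathcal F_{i-1}$-measurable and, for fixed $u$, is an expression of the same kind of order $j-1$. Integrating the induction hypothesis over $u$ gives
$$\Sigma:=\Big(\sum_iE\int|\phi_i|^p\,d\mu\Big)^{1/p}\le(\tau+4L)^{j-1}\|f\|_p.$$
Now write
$$G=\sum_ie_i\int\phi_i(r_i-1)\,d\mu+\sum_id_i,\qquad d_i=e_i\Big(1\{i\notin R\}\phi_i(X_i)-\int\phi_ir_i\,d\mu\Big).$$
By Hölder's inequality, the first sum has $L^p$ norm at most $\tau\Sigma$.

The $d_i$ are martingale differences with $E|d_i|^p\le2^pL\,E\int|\phi_i|^p\,d\mu$. The inequality of von Bahr and Esseen [2] states that $E|\sum_id_i|^p\le2\sum_iE|d_i|^p$ for martingale differences and $1\le p\le2$. So the second sum has norm at most $4L\Sigma$. This completes the induction. $\square$

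**Lemma 3.2.** *Let $X_1,\dots,X_n$ be i.i.d. with $\mu$-density $\varphi\le2$, and let $R_0=\{i:X_i\notin\mathcal X_0\}$ for a measurable set $\mathcal X_0$. Consider $d$ forms, each with its own order $j\le m$ and exponent $p$. Let $\epsilon,t>0$. With probability at least $1-e^{-t}$ there is $R\supset R_0$ such that $|R\setminus R_0|\le\epsilon t$ and each of the forms satisfies*
$$|f[R]|\le C_{\epsilon,m}\,d\,\Big(1+n^{1/p'}\|\varphi1_{\mathcal X_0}-1\|_{p'}+\min(t,n)^{1/p'}\Big)^j\|f\|_p.$$

*Proof.* Let $A$ be the event that no such $R$ exists, and suppose that $P(A)>e^{-t}$. Work under $P'=P(\cdot\mid A)$. Let $k_i$ be the conditional density of $X_i$ given $\mathcal F_{i-1}$, with respect to $\varphi\mu$. Put
$$\Psi(u)=u\ln u-u+1,\qquad\Theta=\sum_i\int\Psi(k_i)\,\varphi\,d\mu.$$
The chain rule for relative entropy gives $E'\Theta=-\ln P(A)<t$. In particular, $P'(\Theta>4t)\le1/4$.

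Let $\ln L=1+4/\epsilon$ and define
$$R=R_0\cup\{i:k_i(X_i)>L\}.$$
Since $\Psi(u)\ge4u/\epsilon$ for $u>L$, we have $E'|R\setminus R_0|\le\epsilon t/4$. Hence $P'(|R\setminus R_0|>\epsilon t)\le1/4$.

Lemma 3.1 applies under $P'$, with $r_i=\varphi1_{\mathcal X_0}k_i1\{k_i\le L\}\le2L$. Write
$$r_i-1=(\varphi1_{\mathcal X_0}-1)+\varphi1_{\mathcal X_0}\big(k_i1\{k_i\le L\}-1\big).$$
For $2\le p'\le4$ and $u\ge0$ we have $|u1\{u\le L\}-1|^{p'}\le C_L\min(\Psi(u),1)$. So, on $\{\Theta\le4t\}$,
$$\Big(\sum_i\|r_i-1\|_{p'}^{p'}\Big)^{1/p'}\le\tau:=n^{1/p'}\|\varphi1_{\mathcal X_0}-1\|_{p'}+C_\epsilon\min(t,n)^{1/p'}.$$
By Lemma 3.1 and Markov's inequality, each form satisfies
$$P'\big(\Theta\le4t,\ |f[R]|>4d(\tau+8L)^j\|f\|_p\big)\le1/(4d).$$
Thus, for a suitable $C_{\epsilon,m}$, the set $R$ has all the required properties with $P'$-probability at least $1/4$. This contradicts $P'(A)=1$. $\square$

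We can now prove Proposition 2.1. Since $\pi_{bJ}\le Cn^{1-j}$ and $|\tilde h|\le|h|$, each form of order $j\ge2$ in (2.3) and (2.4) has norm at most
$$C\lambda n^{1-j+j/p}\|h\|_p=C\beta\,n^{-(j-2)/p'}.$$
By Hölder's inequality, $\|\psi\|_p\le m\|h\|_p\|\zeta\|_{p'}$. So the form of order one has norm at most
$$C\lambda n^{1/p}\|h\|_p\|\zeta\|_{p'}\le C\beta\omega.$$
The assumption on $\varphi$ and the inequality $1_{\mathcal X_0^c}\le2m\zeta$ give
$$n^{1/p'}\big(\|\varphi-1\|_{p'}+\|\varphi1_{\mathcal X_0}-1\|_{p'}\big)\le C\omega,\qquad1\le\omega\le2n^{1/p'}.$$

Lemma 3.1, with $R=R_0$ and $r_i=\varphi1_{\mathcal X_0}$, now gives the first bound in (a). Lemma 3.2 gives (b). For fixed $\xi$ the forms are linear in $h$, and the norm estimates do not use $Eh=0$. Applying the two lemmas to the forms of both summands at once gives (c).

It remains to treat the rows. Given $X_i$, the variable $v_{bi}$ is the sum over $1\le j\le m-1$ of the forms with entries $\lambda\pi_{b,J\cup\{i\}}h^{(j+1)}(X_i,\cdot)$ in the other observations, evaluated at $R=\emptyset$. The form of order $j$ has norm at most $C\lambda n^{-j/p'}\|h^{(j+1)}(X_i,\cdot)\|_p$. Apply Lemma 3.1 with $r_l=\varphi$, and integrate over $X_i$. This gives
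$$\|v_{bi}\|_p\le C\lambda\|h\|_p\sum_{j=1}^{m-1}(\omega n^{-1/p'})^j\le C\lambda\|h\|_p\,\omega\,n^{-1/p'}.$$
Since $p\le2$,
$$E|v_b|\le\Big(\sum_iE|v_{bi}|^p\Big)^{1/p}\le C\beta\omega,$$
which is the second bound in (a).

For (d), repeat this computation with the law of the observations as the reference measure, and with $E[q_i|X_i]$ in place of $g_i$. Then $\tau=0$ in Lemma 3.1, so $\omega$ may be replaced by one. Summing over $b$ and dividing by $\lambda$ gives (d). $\square$
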